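\documentclass[reqno]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\V}{\mathsf{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diam}{diam}

\title[Certified Repair of Neural Networks]{Certified Repair of Neural Networks: Undecidable Termination and Dual Certificates}
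\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
\textbf{Proposition.}
Let a ReLU network be repaired by alternately finding a worst counterexample to a specification and removing all counterexamples found so far.
Even on a bounded input set this loop need not stop, and no algorithm decides whether it will.
This settles the termination question left open by Boetius, Leue and Sutter.
We also prove (i) a necessary and sufficient condition on the architecture for termination to be guaranteed, (ii) a tight bound of $\Theta(\varepsilon^{-r/2})$ rounds for repair with margin $\varepsilon$ at a nondegenerate optimum, where $r\ge1$ counts the directions in which a worst input can move, and (iii) that the loop stops at an optimal repair, for every ReLU network, once each counterexample is replaced by the demand for one dual certificate.
\end{abstract}

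\maketitle

\section{Introduction}\label{sec:intro}

\begin{proposition}[A repair that never finishes]\label{prop:opening}
Consider ReLU networks with one input, two hidden neurons and one output, and require the output to be nonpositive on $[-1,1]$.
Repair such a network by repeatedly moving to the parameters that are nearest to the original ones, in Euclidean distance, among those that remove all counterexamples found so far.
For a nonempty open set of original networks, no iterate ever meets the requirement, whichever counterexamples are used.
\end{proposition}

The procedure in Proposition~\ref{prop:opening} is \emph{counterexample-guided repair}.
It is a standard way to turn a verifier into a method for producing safe networks \cite{Goldberger2020,Boetius2023}.
Write $g(\theta,x)$ for the amount by which the network with parameters $\theta$ violates the specification at the input $x$, and $J(\theta)$ for the cost of $\theta$.
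The goal is to solve
\begin{equation}\label{eq:R}
\text{minimize } J(\theta)\quad\text{subject to}\quad g(\theta,x)\le 0\ \text{ for all }x\in\cX.
\end{equation}
The loop imposes the constraint on a finite sample, and enlarges the sample by a most violating input in each round.
It stops when the verifier finds no violation.
We call this the \emph{exact} loop.
The loop \emph{with margin} $\varepsilon>0$ imposes $g\le-\varepsilon$ on the sample.

Boetius, Leue and Sutter studied whether the exact loop must stop \cite{Boetius2023}.
They proved that it does for linear regression models, linear classifiers and single ReLU neurons under linear specifications.
They disproved termination for a specification with an unbounded input set.
The case of networks on bounded input sets, which includes robustness on a box, remained open.
They also asked for necessary conditions, and for sufficient conditions closer to neural networks.

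Neighboring work does not decide this case.
In semi-infinite programming the same loop is the method of Blankenship and Falk \cite{BlankenshipFalk1976}.
Its limit points are optimal, and a packing argument bounds the number of rounds needed to reach a positive tolerance \cite{MutapcicBoyd2009}.
Other repair methods obtain completeness by changing the model, either by decoupling activations from values \cite{SotoudehThakur2021} or by attaching patch networks \cite{FuLi2022}.

\medskip
\noindent\textbf{Role of duality.}
\emph{Repair through dual certificates.}
The multipliers of \eqref{eq:R} show how much the optimizer gains by moving a violation away from the sample, and this determines the number of rounds.
Gokavarapu, Gadde, Rajasekhar and Bhargava treat verification and robustness under shift as one robust program, in which a dual feasible point replaces a universal quantifier \cite{Gokavarapu2026}.
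Their network is fixed.
In Theorem~\ref{thm:cuts} we apply the idea while the network changes.
A dual certificate imposed as a constraint follows the violation as it moves, and this restores termination.
There we use their viewpoint and none of their theorems.

\subsection{Three questions about one loop}

\noindent\textbf{Question 1: when does it stop?}
One may ask for a guarantee that holds for every objective, as in \cite{Boetius2023}, or for a test that applies to a given instance.
We characterize the architectures that have the first, and show that the second does not exist.

\noindent\textbf{Question 2: what does a margin cost?}
A margin forces termination after $O(\varepsilon^{-d})$ rounds in input dimension $d$, by packing.
We find the true exponent at a nondegenerate optimum.

\noindent\textbf{Question 3: what should a counterexample contribute?}
A single input constrains the network at one point.
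We give a constraint of polynomial size that excludes no safe network and is needed only finitely often.

\subsection{Assumptions and their scope}

The input set $\cX$ is a compact polytope throughout.
Parameters are \emph{safe} if they are feasible for \eqref{eq:R}.
Each theorem names the assumptions it needs.

\begin{assumption}[(A1) well-posed repair]
The objective $J$ is continuous with compact sublevel sets, and safe parameters exist.
\end{assumption}

\begin{assumption}[(A2) adjustable offset]
The output bias is among the trainable parameters.
\end{assumption}

\begin{assumption}[(A3) isolated contact]
Problem \eqref{eq:R} has a unique minimizer $\theta^*$.
The zeros of $g(\theta^*,\cdot)$ in $\cX$ are finitely many points $\xi_1,\dots,\xi_m$ with $m\ge1$, and each is simple in the sense of Definition~\ref{def:simple}.
\end{assumption}

Under (A3), the peak of $g(\theta,\cdot)$ near $\xi_i$ has a smooth location $\xi_i(\theta)$ and a smooth height $G_i(\theta)$, by Lemma~\ref{lem:track}.
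Put $H:=\bigcap_i\ker DG_i(\theta^*)$.
The \emph{mobility} of the instance is
\[
r\ :=\ \max_{i}\ \rank\bigl(D\xi_i(\theta^*)|_H\bigr)\ \in\ \{0,\dots,d\}.
\]
It counts the directions in which a peak can move while all heights stay fixed to first order.

\begin{assumption}[(A4) strict dual certificate]
The objective is $C^2$ near $\theta^*$, and the gradients $\nabla G_i(\theta^*)$ are linearly independent.
There are $\lambda_1,\dots,\lambda_m>0$ such that $J+\sum_i\lambda_iG_i$ has zero gradient at $\theta^*$ and a Hessian there that is positive definite on $H$.
\end{assumption}

\subsection{Main contributions}

A set $S\subset\cX$ is a \emph{test set} for a set $B$ of parameters if, for each $\theta\in B$, it contains a maximizer of $g(\theta,\cdot)$ on $\cX$.

\begin{theorem}[Exact criterion for guaranteed termination]\label{thm:criterion}
Under \textup{(A2)} the following are equivalent.
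\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item Some verifier makes the exact loop stop for every $C^\infty$ objective satisfying \textup{(A1)}.
\item Every bounded set of parameters has a finite test set.
\end{enumerate}
If all parameters are trainable, these conditions hold if and only if no hidden layer has more than one neuron.
\end{theorem}

\begin{theorem}[Tight scaling law]\label{thm:rate}
Assume \textup{(A1)}, \textup{(A3)} and \textup{(A4)}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item If $r\ge1$, the exact loop never stops, and the loop with margin $\varepsilon$ stops after $\Theta(\varepsilon^{-r/2})$ rounds as $\varepsilon\to0$.
Nontermination and the lower bound hold however the counterexamples are chosen.
\item If $r=0$, the loop with margin $\varepsilon$ stops after $O(\log(1/\varepsilon))$ rounds.
If every $\xi_i$ is a vertex of $\cX$, the exact loop stops.
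\item If $m=1$ and the first-layer biases are trainable, then $r$ is the dimension of the smallest face of $\cX$ containing $\xi_1$.
In this case the exact loop stops if and only if $\xi_1$ is a vertex.
\end{enumerate}
The implied constants depend on the instance.
\end{theorem}

\begin{theorem}[Dual certificates force termination]\label{thm:cuts}
Assume \textup{(A1)}, and let the network have $n$ hidden neurons.
The certificate-guided loop of Definition~\ref{def:certloop} stops after at most $2^n$ rounds at a minimizer of \eqref{eq:R}.
The counterexamples need not be most violating.
If they are, and \textup{(A3)} holds, then at most $m$ rounds take place in a fixed neighborhood of $\theta^*$.
\end{theorem}

\begin{theorem}[A negative result: termination is undecidable]\label{thm:undec}
Let $\cX=[0,1]$.
In each setting below there is a computable sequence of fully connected ReLU networks with rational parameters $\theta^0$, all equal except in one bias, for which it is undecidable whether the exact loop stops.
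\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item Four biases are trainable, and $J(\theta)=\|\theta-\theta^0\|_q$ for any fixed $1\le q<\infty$.
\item All weights and biases are trainable, and $J(\theta)=\|\theta-\theta^0\|_1$.
\end{enumerate}
Every removal problem that occurs has a unique minimizer, and in \textup{(i)} it is convex.
The number of rounds does not depend on how the verifier breaks ties.
On the runs that stop, it has no computable upper bound.
\end{theorem}

\subsection{A tempting argument that fails}
A ReLU network is affine on finitely many polytopes.
Its worst input can therefore be taken at one of finitely many vertices.
No counterexample is returned twice, so it seems that the loop must stop.
The error is that the vertices depend on $\theta$.
Moving a peak a distance $t$ away from a stored counterexample lowers the violation there by an amount of order $t$.
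At an optimum of a smooth objective, this move costs only order $t^2$.
The optimizer therefore prefers moving the peak to removing it completely.

\subsection{Plan}
Section~\ref{sec:prelim} defines the loop.
Theorems~\ref{thm:criterion}, \ref{thm:rate} and~\ref{thm:cuts} are proved in Sections~\ref{sec:core1}, \ref{sec:core2} and~\ref{sec:core3}, in that order.
Section~\ref{sec:failure} makes the loop simulate a counter machine and deduces Theorem~\ref{thm:undec}.
The examples in Section~\ref{sec:examples} include the proof of Proposition~\ref{prop:opening}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and specifications}

Let $\cX=\{x\in\R^d:\ell_1(x)\ge0,\dots,\ell_M(x)\ge0\}$ be compact with nonempty interior, where the $\ell_k$ are affine.
We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max\{t,0\}$.
A network is
\[
z_0=x,\qquad z_k=\sigma(W_kz_{k-1}+b_k)\quad(1\le k<L),\qquad g(\theta,x)=W_Lz_{L-1}+b_L\in\R.
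\]
The vector $\theta\in\R^p$ lists the trainable weights and biases, and the others are fixed.
The specification is $g\le0$ on $\cX$.
A piecewise linear requirement on several outputs takes this form after fixed layers are appended.
The function $g$ is locally Lipschitz in $(\theta,x)$, so the \emph{violation value}
\[
\V(\theta)\ :=\ \max_{x\in\cX}g(\theta,x)
\]
is continuous.
Parameters are safe exactly when $\V(\theta)\le0$.

\subsection{Repair model}

\begin{definition}[Counterexample-guided repair]\label{def:loop}
A \emph{verifier} assigns to each unsafe $\theta$ a maximizer of $g(\theta,\cdot)$ on $\cX$.
For a finite $S\subset\cX$ and $\varepsilon\ge0$, the \emph{removal problem} is
\[
\text{minimize } J(\theta)\quad\text{subject to}\quad g(\theta,x)\le-\varepsilon\ \text{ for all }x\in S.
\]
Start with $S_0=\emptyset$.
Let $\theta_N$ be a minimizer of the removal problem for $S_N$.
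If $\theta_N$ is safe, stop.
Otherwise the verifier returns $x_{N+1}$, and $S_{N+1}:=S_N\cup\{x_{N+1}\}$.
Each returned counterexample counts as one \emph{round}.
The exact loop is the case $\varepsilon=0$.
\end{definition}

\begin{remark}[Local minimizers]
Minimizers are global unless we say otherwise.
Allowing local minimizers only adds possible runs, so it cannot restore a guarantee of termination.
In Theorem~\ref{thm:undec}(i) the two notions coincide.
\end{remark}

The next lemma is standard; compare \cite{BlankenshipFalk1976,MutapcicBoyd2009,Boetius2023}.

\begin{lemma}[Boundedness, optimality, separation]\label{lem:basic}
Assume \textup{(A1)}, and let $\V(\theta')\le-\varepsilon$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item Every removal problem has a minimizer, and $J(\theta_N)\le J(\theta')$ for all $N$.
\item If the exact loop stops, it stops at a minimizer of \eqref{eq:R}.
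\item If $g(\theta_N,\cdot)$ is $\mathsf L$-Lipschitz, then $|x_{N+1}-x|\ge(\V(\theta_N)+\varepsilon)/\mathsf L$ for all $x\in S_N$.
In particular, no counterexample is returned twice.
\end{enumerate}
\end{lemma}

\begin{proof}
The feasible set of a removal problem is closed and contains $\theta'$, which gives (a).
For $\varepsilon=0$ it contains all safe parameters, which gives (b).
For (c), subtract $g(\theta_N,x)\le-\varepsilon$ from $g(\theta_N,x_{N+1})=\V(\theta_N)$.
\end{proof}

\section{Core result I}\label{sec:core1}

In the positive cases of \cite{Boetius2023}, the vertices of $\cX$ form a test set.
We show that every guarantee that ignores the objective comes from finite test sets.

\subsection{Test sets: sufficiency and necessity}

\begin{lemma}[Sufficiency]\label{lem:suff}
Suppose every bounded set of parameters has a finite test set.
Then some verifier makes the exact loop stop for every objective satisfying \textup{(A1)}.
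\end{lemma}

\begin{proof}
For each integer $k\ge0$, let $T_k$ be a finite test set for $\{|\theta|\le k\}$.
At $\theta$, let the verifier return a maximizer in $T_{\lceil|\theta|\rceil}$.
The iterates are bounded by Lemma~\ref{lem:basic}(a), so all counterexamples lie in finitely many of the $T_k$.
None is returned twice.
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
Assume \textup{(A2)}, and let a bounded set $B$ have no finite test set.
For every verifier there is a $C^\infty$ objective satisfying \textup{(A1)} for which each iterate is uniquely determined and the exact loop never stops.
\end{lemma}

\begin{proof}
We build the run first and the objective afterwards.
Given $x_1,\dots,x_N$, choose $\theta\in B$ for which none of these points is a maximizer.
A change of the output bias adds a constant to $g$.
We can thus obtain from $\theta$ a point $\theta_N$ with
\[
g(\theta_N,x_i)<0\quad(i\le N),\qquad 0<\V(\theta_N)\le1.
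\]
Let $x_{N+1}$ be the answer of the verifier at $\theta_N$.
The bias moves by at most $1+\sup_B|\V|$, so the sequence $(\theta_N)_{N\ge0}$ is bounded.

The sets
\[
O_N:=\{\theta:\ |\theta-\theta_N|<1,\ \ g(\theta,x_{N+1})>0,\ \ g(\theta,x_i)<0\text{ for }i\le N\}
\]
are open and pairwise disjoint, and $\theta_N\in O_N$.
Choose smooth functions $0\le\varphi_N\le1$, compactly supported in $O_N$, with $\varphi_N=1$ exactly at $\theta_N$.
Choose $c_0>c_1>\dots>0$ decreasing so fast that $\sum_Nc_N\varphi_N$ converges uniformly with all derivatives.
Let $J_0\ge0$ be smooth, have compact sublevel sets, and vanish on a ball containing all the $O_N$.
Put
\[
J:=J_0-\sum_{N\ge0}c_N\varphi_N.
\]
Safe parameters exist by (A2), so (A1) holds.

For the sample $\{x_1,\dots,x_N\}$, the sets $O_0,\dots,O_{N-1}$ are infeasible and $\theta_N$ is feasible.
Outside those sets $J\ge-c_N$, with equality only at $\theta_N$.
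Hence the loop visits $\theta_0,\theta_1,\dots$, and all of them are unsafe.
\end{proof}

\subsection{Fully trainable architectures}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The equivalence follows from Lemmas~\ref{lem:suff} and~\ref{lem:nec}.
Now let all parameters be trainable.

If no hidden layer has two neurons, then $g(\theta,\cdot)$ is a monotone function of one affine function of $x$.
The vertices of $\cX$ are then a test set for $\R^p$.

Suppose some hidden layer has at least two neurons.
Let $x^{(1)}$ be the first coordinate of $x$, and let $t$ range over its values on $\cX$, which form a nondegenerate interval.
Carry $x^{(1)}$ to that layer through one neuron per layer, adding a constant to keep it positive.
Compute $\sigma(x^{(1)}-t)$ and $\sigma(t-x^{(1)})$ there, carry their sum to the output, and negate it.
This realizes $-|x^{(1)}-t|$ with parameters bounded uniformly in $t$.
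A test set for these parameters contains a point with $x^{(1)}=t$ for every $t$, so it is infinite.
\end{proof}

The objective in Lemma~\ref{lem:nec} is built for the purpose.
The next section treats a given objective, such as the squared distance to the original network.

\section{Core result II}\label{sec:core2}

We first describe the peaks of the network near the optimal repair.
We then use the multipliers in (A4) to compute the cost of moving them.

\subsection{Contact points and their motion}

\begin{definition}[Simple contact]\label{def:simple}
Let $\theta^*$ be safe.
A \emph{contact point} is a point $\xi\in\cX$ with $g(\theta^*,\xi)=0$.
Let $Z$ be the set of hidden neurons whose preactivation vanishes at $(\theta^*,\xi)$, and let $F:=\{k:\ell_k(\xi)=0\}$.
The \emph{frozen network} replaces $\sigma$ by the identity at neurons whose preactivation is positive there, and by zero at all other neurons.
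Its preactivations $\tilde p_u(\theta,x)$ are affine in $x$ and polynomial in $\theta$.
The contact is \emph{simple} if $|Z|+|F|=d$ and the affine functions
\[
\tilde p_u(\theta^*,\cdot)\quad(u\in Z),\qquad \ell_k\quad(k\in F)
\]
have linearly independent gradients.
\end{definition}

The following is a piecewise linear form of the local reduction used in semi-infinite programming \cite{HettichKortanek1993}.
Here the peaks are sharp, whereas the smooth theory has quadratic peaks.

\begin{lemma}[Tracking the peaks]\label{lem:track}
Let $\theta^*$ be safe, with exactly $m\ge1$ contact points $\xi_1,\dots,\xi_m$, all simple.
There are a neighborhood $U$ of $\theta^*$, a constant $\kappa>0$, and smooth maps $\xi_i(\cdot)\colon U\to\cX$ with $\xi_i(\theta^*)=\xi_i$, such that $G_i(\theta):=g(\theta,\xi_i(\theta))$ is smooth and
\begin{equation}\label{eq:cone}
g(\theta,x)\ \le\ \max_i\bigl(G_i(\theta)-\kappa\,|x-\xi_i(\theta)|\bigr)\qquad(\theta\in U,\ x\in\cX).
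\end{equation}
The signs of all preactivations and of all $\ell_k$ at $(\theta,\xi_i(\theta))$ do not depend on $\theta\in U$.
Consequently $\V=\max_iG_i$ on $U$, and every maximizer of $g(\theta,\cdot)$ is one of the points $\xi_i(\theta)$.
\end{lemma}

\begin{proof}
Fix $i$, with its sets $Z$ and $F$.
For $\theta$ near $\theta^*$, the equations $\tilde p_u(\theta,x)=0$ for $u\in Z$ and $\ell_k(x)=0$ for $k\in F$ form a nonsingular linear system in $x$.
Its solution $\xi_i(\theta)$ is smooth.
The remaining $\ell_k$ and $\tilde p_u$ keep their strict signs at $(\theta,\xi_i(\theta))$, so $\xi_i(\theta)\in\cX$.
By induction over the layers, the true and frozen networks agree at $(\theta,\xi_i(\theta))$.
This gives the claim on signs and the smoothness of $G_i$.

Choose $\rho>0$ so that the neurons outside $Z$ keep their signs whenever $|x-\xi_i|\le\rho$ and $\theta$ is near $\theta^*$.
For such $\theta$ and $x$,
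\[
g(\theta,x)=G_i(\theta)+h\bigl(\theta,\,x-\xi_i(\theta)\bigr).
\]
Here $h$ is the network without biases that applies $\sigma$ on $Z$ and is frozen elsewhere.
It is continuous, and positively homogeneous in its second argument.
Let $K_i:=\{v:\nabla\ell_k\cdot v\ge0\text{ for }k\in F\}$.
Since $\theta^*$ is safe and $\xi_i$ is an isolated contact point, $h(\theta^*,v)<0$ for all nonzero $v\in K_i$.
By compactness of the unit sphere, there is $\kappa>0$ with $h(\theta,v)\le-\kappa|v|$ on $K_i$ for all $\theta$ near $\theta^*$.
Every $x\in\cX$ has $x-\xi_i(\theta)\in K_i$.
This proves \eqref{eq:cone} within distance $\rho$ of $\xi_i$.

Take the smallest $\rho$ and $\kappa$ over $i$.
At distance at least $\rho$ from all contact points, $g(\theta,x)\le-\eta$ for some $\eta>0$ and all $\theta$ near $\theta^*$.
Shrink $U$ and $\kappa$ so that $G_1\ge-\eta/2$ on $U$ and $\kappa\diam\cX\le\eta/2$.
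Then \eqref{eq:cone} holds at these points too.
\end{proof}

For the rest of this section assume (A1), (A3) and (A4).
Write $J^*:=J(\theta^*)$ and $A_i:=D\xi_i(\theta^*)|_H$.
The letters $c,C$ denote positive constants that depend only on the instance and may change from line to line.

Let $P_H$ be the orthogonal projection onto $H$.
By (A4), the map
\[
\theta\ \mapsto\ \bigl(P_H(\theta-\theta^*),\,G_1(\theta),\dots,G_m(\theta)\bigr)
\]
has a smooth local inverse $\theta(t,w)$, defined for small $t\in H$ and $w\in\R^m$.
Its derivative in $t$ at the origin is the inclusion of $H$.
In a neighborhood $U'\subset U$ of $\theta^*$ we therefore have $\V=\max_iw_i$ and
\begin{gather}
J(\theta(t,w))=J^*-\lambda\cdot w+Q(t,w),\qquad c|t|^2-C|w|^2\le Q(t,w)\le C\bigl(|t|^2+|w|^2\bigr),\label{eq:J}\\
\bigl|\xi_i(\theta(t,w))-\xi_i-A_it\bigr|\le C\bigl(|t|^2+|w|\bigr).\label{eq:xi}
\end{gather}
Indeed, $J^*+Q$ is $J+\sum_i\lambda_iG_i$ in the new coordinates.
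Its gradient vanishes at the origin, and the $t$-block of its Hessian is positive definite.

\subsection{Small samples: a lower bound}

\begin{lemma}[A peak can hide between the samples]\label{lem:hide}
Let $r\ge1$.
For all small $\varepsilon>0$ and every $S\subset\cX$ with $|S|\le c\,\varepsilon^{-r/2}$, there is $\theta$ such that
\[
|\theta-\theta^*|\le C\sqrt\varepsilon,\qquad J(\theta)<J^*,\qquad g(\theta,x)\le-\varepsilon\ \text{ for all }x\in S.
\]
\end{lemma}

\begin{proof}
Fix $i$ with $\rank A_i=r$.
Put $\beta:=(1+\sum_{j\ne i}\lambda_j)/\lambda_i$.
Let $w_i=\beta\varepsilon$ and $w_j=-\varepsilon$ for $j\ne i$, so that $\lambda\cdot w=\varepsilon$.
By \eqref{eq:J} there is $c_1>0$ such that, for small $\varepsilon$,
\[
J(\theta(t,w))\le J^*-\varepsilon+C\bigl(|t|^2+\varepsilon^2\bigr)<J^*\qquad\text{whenever }|t|\le c_1\sqrt\varepsilon.
\]
By \eqref{eq:cone}, the point $\theta(t,w)$ satisfies $g\le-\varepsilon$ on $S$ if $\xi_i(\theta(t,w))$ has distance at least $(\beta+1)\varepsilon/\kappa$ from $S$.
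By \eqref{eq:xi}, it suffices that $\xi_i+A_it$ has distance at least $C_1\varepsilon$ from $S$, for a constant $C_1$.

The points $\xi_i+A_it$ with $|t|\le c_1\sqrt\varepsilon$ fill an ellipsoid in an affine plane of dimension $r$.
Its $r$-dimensional volume is a positive constant times $\varepsilon^{r/2}$.
A ball of radius $C_1\varepsilon$ meets that plane in volume at most $C\varepsilon^r$.
If $|S|\le c\,\varepsilon^{-r/2}$ with $c$ small, the balls around $S$ do not cover the ellipsoid.
Any uncovered point gives the required $t$.
\end{proof}

\subsection{The scaling law}

\begin{lemma}[Nearly safe iterates are localized]\label{lem:local}
There is $\delta_0>0$ with the following property.
Let $0\le\varepsilon\le\delta\le\delta_0$, and let $\theta_N$ be an iterate of the loop with margin $\varepsilon$.
Then $J(\theta_N)\le J^*+C\varepsilon$.
If also $\V(\theta_N)\le\delta$, then $\theta_N=\theta(t,w)\in U'$ with $|t|^2+|w|\le C\delta$.
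\end{lemma}

\begin{proof}
The point with $t=0$ and $w=(-\varepsilon,\dots,-\varepsilon)$ has $\V=-\varepsilon$.
So Lemma~\ref{lem:basic}(a) and \eqref{eq:J} give $J(\theta_N)\le J^*+C\varepsilon$.

As $\delta\downarrow0$, the compact sets $\{J\le J^*+C\delta,\ \V\le\delta\}$ decrease to $\{\theta^*\}$, because $\theta^*$ is the only minimizer of \eqref{eq:R}.
By choosing $\delta_0$ small we can thus ensure that $\theta_N=\theta(t,w)\in U'$, with $|w|$ as small as we wish.
Since $w_i\le\delta$ for all $i$,
\[
-\lambda\cdot w=\sum_i\lambda_i|w_i|-2\sum_i\lambda_i\,\sigma(w_i)\ \ge\ c|w|-C\delta.
\]
Now \eqref{eq:J} gives $c|w|+c|t|^2-C|w|^2\le C\delta$.
For small $|w|$ the term $C|w|^2$ is absorbed by $c|w|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Lower bound.}
Let $r\ge1$.
If $|S_N|\le c\,\varepsilon^{-r/2}$, then Lemma~\ref{lem:hide} gives $J(\theta_N)<J^*$, so $\theta_N$ is unsafe.
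For the exact loop, apply the same lemma to the finite set $S_N$ with a sufficiently small auxiliary $\varepsilon$.
Again $J(\theta_N)<J^*$, so no iterate is safe.
Neither argument uses how $S_N$ was chosen.

\emph{Upper bound.}
Let $0<\varepsilon\le\delta_0$.
By Lemma~\ref{lem:local}, all iterates lie in one compact set that does not depend on $\varepsilon$.
So one constant $\mathsf L$ serves in Lemma~\ref{lem:basic}(c).
Every round has $\V(\theta_N)>0$.
Group the rounds by the value $\delta\in\{2\varepsilon,4\varepsilon,8\varepsilon,\dots\}$ for which
\[
\delta/2<\V(\theta_N)+\varepsilon\le\delta.
\]
The counterexamples in one group are at least $\delta/(2\mathsf L)$ apart.
Those in all groups with $\delta>\delta_0$ together are at least $\delta_0/(2\mathsf L)$ apart, so there are $O(1)$ of them.

Let $\delta\le\delta_0$.
By Lemmas~\ref{lem:track} and~\ref{lem:local} and by \eqref{eq:xi}, each counterexample in the group lies within $C\delta$ of one of the $m$ ellipsoids
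\[
\{\xi_i+A_it:\ |t|\le C\sqrt\delta\}.
\]
These have dimension at most $r$.
Hence the counterexamples are covered by $O(\delta^{-r/2})$ balls of radius $O(\delta)$, and each ball holds $O(1)$ of them.
The sum over the groups is $O(\varepsilon^{-r/2})$ if $r\ge1$, and $O(\log(1/\varepsilon))$ if $r=0$.

\emph{Vertices.}
A simple contact at a vertex has $|F|=d$, so $\xi_i(\theta)$ is constant.
Suppose all contact points are vertices, and run the exact loop.
By separation, only finitely many rounds have $\V(\theta_N)>\delta_0$.
In every other round $\theta_N\in U'$, so the verifier returns one of $\xi_1,\dots,\xi_m$.
This happens at most $m$ times.

\emph{One contact point.}
The point $\xi_1(\theta)$ stays in the face $\{x\in\cX:\ell_k(x)=0\text{ for }k\in F\}$, so $r$ is at most the dimension of this face.
For a small vector $v$ parallel to the face, obtain $\theta_v$ from $\theta^*$ by replacing $b_1$ with $b_1-W_1v$.
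This translates both the true and the frozen network by $v$.
Thus $\xi_1(\theta_v)=\xi_1+v$ and $G_1(\theta_v)=0$.
The vector $\theta_v-\theta^*$ is linear in $v$.
It therefore lies in $H$, and $A_1$ maps it to $v$.
So $r$ equals the dimension of the face, and the last claim follows from (i) and (ii).
\end{proof}

\begin{remark}[Relation to Lipschitz optimization]
The exponent comes from covering a region of radius $\sqrt\varepsilon$ at resolution $\varepsilon$.
The same count appears when first-order bounds are used to certify a quadratic minimum, as in the cluster problem \cite{DuKearfott1994} and in near-optimality dimension \cite{Munos2011}.
Here the set to be covered lies in input space, and its dimension is set by the network.
\end{remark}

\section{Core result III}\label{sec:core3}

Along a moving peak the input changes, but by Lemma~\ref{lem:track} the activation pattern does not.
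We therefore store the pattern, and demand a certificate for it.

\subsection{Certificate form and exactness}

A \emph{pattern} $\pi$ assigns $0$ or $1$ to each of the $n$ hidden neurons.
Write $\pi_k$ for the diagonal matrix of its values in layer $k$.
It \emph{fits} $(\theta,x)$ if it equals $1$ where the preactivation is positive and $0$ where it is negative.
Split each weight matrix into its positive and negative parts, $W_k=W_k^+-W_k^-$.

\begin{definition}[Pattern program]\label{def:lp}
The variables are $x$ and vectors $u_1,\dots,u_{L-1}$, one for each hidden layer.
Put $l_0=u_0=x$, and define the affine expressions
\[
p_k^-=W_k^+l_{k-1}-W_k^-u_{k-1}+b_k,\qquad
p_k^+=W_k^+u_{k-1}-W_k^-l_{k-1}+b_k,\qquad
l_k=\pi_kp_k^-.
\]
Let $\V_\pi(\theta)$ be the maximum of $p_L^-$ subject to $x\in\cX$, and to $u_k\ge0$ and $u_k\ge p_k^+$ for $1\le k<L$.
\end{definition}

For fixed $\theta$ this is a linear program in $y=(x,u_1,\dots,u_{L-1})$ with $2n+M$ inequalities.
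Write it as
\[
\V_\pi(\theta)=\max\bigl\{c_\pi(\theta)^\top y+e_\pi(\theta):\ E_\pi(\theta)\,y\le f_\pi(\theta)\bigr\}.
\]

\begin{lemma}[Pattern certificates]\label{lem:lp}
For every pattern $\pi$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item $\V_\pi(\theta)\le\V(\theta)$ for all $\theta$.
\item If $x\in\cX$ and $\pi$ fits $(\theta,x)$, then $\V_\pi(\theta)\ge g(\theta,x)$.
\item $\V_\pi$ is continuous.
\item $\V_\pi(\theta)\le0$ if and only if there is $\mu\in\R^{2n+M}$ with
\begin{equation}\label{eq:cert}
\mu\ge0,\qquad E_\pi(\theta)^\top\mu=c_\pi(\theta),\qquad f_\pi(\theta)^\top\mu+e_\pi(\theta)\le0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_k$ and $p_k=W_kz_{k-1}+b_k$ be the true activations and preactivations at $x$.

(a) We claim that $l_k\le z_k\le u_k$ at every feasible point.
This holds for $k=0$.
If it holds for $k-1$, then $p_k^-\le p_k\le p_k^+$, and so
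\[
l_k\le\pi_kp_k\le\sigma(p_k)=z_k\le\sigma(p_k^+)\le u_k.
\]
In the last layer we get $p_L^-\le g(\theta,x)$.

(b) Take $u_k=z_k$.
By induction $p_k^-=p_k^+=p_k$ and $l_k=\pi_kp_k=z_k$.
This point is feasible and has value $g(\theta,x)$.

(c) For fixed $x$, choose $u_k=\sigma(p_k^+)$ layer by layer.
By induction, every other feasible choice has $u_k$ at least as large and $l_k$ at most as large, so this choice is optimal.
Its value is continuous in $(\theta,x)$, and $\V_\pi$ is its maximum over the compact set $\cX$.

(d) The program is feasible by the choice in (c), and bounded by (a).
Apply strong duality for linear programs.
\end{proof}

\subsection{Termination via certificates}

\begin{definition}[Certificate-guided repair]\label{def:certloop}
Keep a set $\Pi$ of patterns, initially empty.
Minimize $J(\theta)$ over $\theta$ and one multiplier vector for each $\pi\in\Pi$, subject to \eqref{eq:cert} for each $\pi\in\Pi$.
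If the minimizer $\theta$ is safe, stop.
Otherwise take any $x\in\cX$ with $g(\theta,x)>0$, add to $\Pi$ a pattern that fits $(\theta,x)$, and repeat.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
By Lemma~\ref{lem:lp}(d), the admissible parameters are those with $\V_\pi(\theta)\le0$ for all $\pi\in\Pi$.
This set is closed by (c) and contains all safe parameters by (a).
So a minimizer exists by (A1), and a safe minimizer solves \eqref{eq:R}.

The pattern $\pi$ added at an unsafe iterate $\theta$ has $\V_\pi(\theta)>0$ by (b).
It is therefore not yet in $\Pi$.
There are only $2^n$ patterns.

Now assume (A3), and let $U$ be as in Lemma~\ref{lem:track}.
A most violating counterexample at $\theta\in U$ is some $\xi_i(\theta)$.
A pattern $\pi$ that fits it also fits $(\theta',\xi_i(\theta'))$ for every $\theta'\in U$, since the signs are constant.
By (b), every later iterate $\theta'\in U$ has $G_i(\theta')\le\V_\pi(\theta')\le0$.
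So each index $i$ accounts for at most one round in $U$.
\end{proof}

\begin{remark}[Origin of the ingredients]
Splitting weights by sign is the usual way to write a ReLU network as a difference of convex functions \cite{ZhangNaitzatLim2018}.
Replacing an inner maximization by its dual is the robust counterpart construction \cite{BenTal2009}.
Constraints that follow a moving maximizer are used in smooth semi-infinite programming \cite{SeidelKufer2022}.
Certified training dualizes an upper bound on $\V$, which can exclude safe networks \cite{WongKolter2018}.
Each $\V_\pi$ is a lower bound and $\V=\max_\pi\V_\pi$, so optimality is preserved.
\end{remark}

\begin{remark}[What the bound leaves out]
Theorem~\ref{thm:cuts} bounds the number of rounds independently of the weights, the objective and any tolerance.
The bound is exponential in $n$.
The minimization in each round is nonconvex in general, as it is in Definition~\ref{def:loop}.
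\end{remark}

\section{Failure modes and a barrier}\label{sec:failure}

One might hope to remove (A3) and (A4) from Theorem~\ref{thm:rate} and obtain a termination test for all instances.
We show that no computable test exists.

The construction stores the state of a machine in four biases.
A counterexample at distance $y$ from a fixed anchor forces one bias down to $y$.
A verifier that may return weak counterexamples can prolong such a process forever, as observed in \cite{Boetius2023}.
We add narrow peaks that make the desired counterexample the strongest one, and let the network compute where they stand.
Simulating machines by piecewise affine maps is classical \cite{Koiran1994}.
The added difficulty is that constraints are never dropped, so the stored values can only decrease.

\subsection{A counterexample template}

\begin{definition}[Decreasing program]\label{def:program}
A \emph{rule} $R=(B,j,y)$ consists of a closed box $B\subset[\frac14,2]^3$ with rational corners, an index $j\in\{1,2,3,4\}$, and a rational linear form $y$ on $\R^4$.
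Sides of $B$ may be single points.
The rule is \emph{enabled} at $s\in(0,\infty)^4$ if $(s_1,s_2,s_3)/s_4\in B$.
Executing it replaces $s_j$ by $y(s)$.
A \emph{program} is a finite set of rules with pairwise disjoint boxes.

A run starts at some $s^0\in(0,\frac1{16}]^4$ and \emph{halts} when a coordinate becomes zero.
It is \emph{proper} if, at every state before it halts, some rule is enabled and this rule has $0\le y(s)\le s_j/2$.
\end{definition}

Fix a program.
Let $\gamma>0$ be a lower bound on the $\ell_1$ distance between any two of its boxes, and fix an integer $K\ge\max\{32,16/\gamma\}$.
Define the anchors $a_j:=(j-1)/8$.
For $s\in\R^4$ put $\hat s:=\sigma(s)$ and $s_{\min}:=\min_i\hat s_i$.
For a rule $R=(B,j,y)$ with $B=\prod_i[\alpha_i,\beta_i]$, put
\begin{align*}
\pen_R(s)&:=\sum_{i=1}^3\bigl(\sigma(\alpha_i\hat s_4-\hat s_i)+\sigma(\hat s_i-\beta_i\hat s_4)\bigr),\\
t_R(s)&:=\min\bigl\{\sigma(y(\hat s)),\ \hat s_j/2,\ 1/16\bigr\},\\
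P_R(s,x)&:=16\,s_{\min}-K\,|x-a_j-t_R(s)|-K\pen_R(s).
\end{align*}
The network is
\begin{equation}\label{eq:net}
g(s,x)\ :=\ \max\Bigl\{\ \max_{j}\bigl(\hat s_j-|x-a_j|\bigr),\ \ \max_RP_R(s,x)\Bigr\},\qquad x\in[0,1].
\end{equation}

Its first layer has five neurons.
Four have input weight $0$ and bias $s_j$, and the fifth computes $\sigma(x)=x$.
The rest of \eqref{eq:net} consists of affine maps, maxima and minima.
It is a fixed layered ReLU network with rational weights, since $\max\{u,v\}=v+\sigma(u-v)$ and $u=\sigma(u)-\sigma(-u)$.
The point $s=0$ is safe.

Call $x$ \emph{coded} if $x\in[a_k,a_k+\frac1{16}]$ for some $k$.
All coded points lie in $[0,\frac12]$.

\begin{lemma}[What a counterexample imposes]\label{lem:impose}
Let $x$ be coded and $s\in\R^4$.
Then $g(s,x)\le0$ if and only if $s_j\le|x-a_j|$ for all $j$.
\end{lemma}

\begin{proof}
These inequalities say exactly that the first four terms of \eqref{eq:net} are nonpositive.
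It remains to show that they imply $P_R(s,x)\le0$ for every rule $R=(B,j,y)$.
Write $x=a_k+\eta$ with $0\le\eta\le\frac1{16}$, so that $s_{\min}\le\hat s_k\le\eta$.
If $j=k$, then
\[
|x-a_j-t_R(s)|\ \ge\ \eta-\hat s_k/2\ \ge\ s_{\min}/2.
\]
If $j\ne k$, then $|x-a_j-t_R(s)|\ge\frac1{16}\ge s_{\min}$.
In both cases $P_R(s,x)\le(16-K/2)\,s_{\min}\le0$.
\end{proof}

\begin{lemma}[What the verifier returns]\label{lem:returns}
Let $s\in[0,\frac1{16}]^4$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item If $R=(B,j,y)$ is enabled at $s$ and $0\le y(s)\le s_j/2$, then $s$ is unsafe and $a_j+y(s)$ is the only maximizer of $g(s,\cdot)$.
\item If some coordinate of $s$ is zero, then $\V(s)=\max_js_j$.
When this value is positive, the maximizers are the anchors $a_j$ for which $s_j$ is largest.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All coordinates lie in $[s_4/4,2s_4]$, and $s_{\min}\le s_4$.
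We have $\pen_R(s)=0$ and $t_R(s)=y(s)$.
So $P_R(s,\cdot)$ has its only maximum at $a_j+y(s)$, with value $16s_{\min}\ge4s_4$.
The first four terms of \eqref{eq:net} are at most $2s_4$.
For another rule $R'$, the number $\pen_{R'}(s)/s_4$ is the $\ell_1$ distance from $(s_1,s_2,s_3)/s_4$ to the box of $R'$.
Hence $P_{R'}\le16s_4-K\gamma s_4\le0$.

(b) Here $s_{\min}=0$, so every $P_R$ is nonpositive.
The claim is then read off from the first four terms.
\end{proof}

\begin{proposition}[The loop executes the program]\label{prop:simulate}
Let the run from $s^0$ be proper.
Let only $s$ be trainable, with $J(s)=\|s-s^0\|_q$ and $1\le q<\infty$.
Every removal problem in the exact loop is convex and has a unique minimizer.
If the run halts after $T$ steps, the loop stops after $T+3$ rounds.
If the run does not halt, the loop does not stop.
\end{proposition}

\begin{proof}
Let $S$ be a finite set of coded points, and put $m_j:=\min_{x\in S}|x-a_j|$, with $m_j=\infty$ if $S$ is empty.
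By Lemma~\ref{lem:impose}, the feasible set of the removal problem is $\{s:s_j\le m_j\text{ for all }j\}$.
The problem is convex, and its only minimizer is
\begin{equation}\label{eq:proj}
s_j=\min\{s_j^0,\,m_j\}\qquad(1\le j\le4).
\end{equation}

The first iterate is $s^0$.
Suppose the sample is coded and the iterate $s$ is a state of the run before it halts, with enabled rule $(B,j,y)$.
By Lemma~\ref{lem:returns}(a), the verifier returns the coded point $a_j+y(s)$.
Its distance from $a_j$ is $y(s)<s_j$, and its distance from every other anchor is at least $\frac1{16}$.
By \eqref{eq:proj}, the next iterate differs from $s$ only in that $s_j$ becomes $y(s)$.
So the iterates follow the run.

When the run halts, exactly one coordinate is zero.
By Lemma~\ref{lem:returns}(b) and \eqref{eq:proj}, each further round sets one more coordinate to zero, however ties are broken.
The loop stops at $s=0$ after three such rounds.
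\end{proof}

\subsection{Making every parameter trainable}

\begin{proposition}[Freezing by rescaling]\label{prop:allparams}
The neurons of \eqref{eq:net} can be rescaled by positive integers, independent of $s^0$, so that the following holds.
Let all weights and biases be trainable, including those that are zero, and let $J(\theta)=\|\theta-\theta^0\|_1$.
For every coded sample, the removal problem has a unique minimizer.
It changes only $s$, and is given by \eqref{eq:proj}.
Consequently the exact loop has the same runs as in Proposition~\ref{prop:simulate}.
\end{proposition}

\begin{proof}
List the parameters before rescaling as $\vartheta=(s,v,\omega)$.
Here $v\in\R^4$ holds the input weights of the four neurons with biases $s$, and $\omega$ holds everything else.
The initial point is $\vartheta^0=(s^0,0,\omega^0)$.
Write $\tilde g(\vartheta,x)$ for the output.
For $\omega=\omega^0$ it equals $g(s+xv,x)$.
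By local Lipschitz continuity there is a constant $C_0$, independent of $s^0\in(0,\frac1{16}]^4$, such that
\begin{equation}\label{eq:perturb}
\bigl|\tilde g(\vartheta,x)-g(s+xv,x)\bigr|\le C_0\|\omega-\omega^0\|_1\qquad\text{if }\|\vartheta-\vartheta^0\|_1\le1,\ x\in[0,1].
\end{equation}

Fix an integer $\Lambda>4C_0$.
Give scale $1$ to the input and to the four neurons with biases $s$.
Give scale $\Lambda$ to the fifth neuron of the first layer, and scale $\Lambda^k$ to every neuron in layer $k\ge2$, including the output.
Multiply each bias by the scale of its neuron.
Multiply each weight by the scale of its target divided by the scale of its source.
This is a diagonal change of variables $\theta=D\vartheta$.
Since $\sigma$ is positively homogeneous, it multiplies the output by $\Lambda^L$, which changes neither the constraints nor the maximizers.
The entries of $D$ are $1$ on $s$ and $v$, and at least $\Lambda$ on $\omega$.
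With $\delta:=\|\omega-\omega^0\|_1$, we get
\begin{equation}\label{eq:cost}
J\ \ge\ \|s-s^0\|_1+\|v\|_1+\Lambda\delta.
\end{equation}

The case of an empty sample is trivial, so let $S$ be nonempty and coded.
The point \eqref{eq:proj}, with $v=0$ and $\omega=\omega^0$, is feasible and has cost
\[
J_S:=\sum_j\sigma(s_j^0-m_j)\le\tfrac14.
\]
Let $\vartheta$ be feasible with cost at most $J_S$.
Then \eqref{eq:perturb} applies, and for all $x\in S$ and all $j$,
\[
0\ \ge\ \tilde g(\vartheta,x)\ \ge\ s_j+xv_j-|x-a_j|-C_0\delta.
\]
Since $0\le x\le\frac12$, this gives $s_j\le m_j+|v_j|/2+C_0\delta$.
Hence
\[
|s_j-s_j^0|\ \ge\ \sigma(s_j^0-m_j)-|v_j|/2-C_0\delta.
\]
Summing over $j$ and using \eqref{eq:cost}, we obtain $J\ge J_S+\|v\|_1/2+(\Lambda-4C_0)\delta$.
So $v=0$ and $\delta=0$.
What remains is the removal problem of Proposition~\ref{prop:simulate} with $q=1$.
\end{proof}

\subsection{Computability barrier}

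We use Minsky's theorem \cite[Chapter~14]{Minsky1967}.
There is a machine with finitely many control states and two counters, which it can increment, decrement and test for zero, such that the set of $a\in\N$ for which it halts from the counter values $(a,0)$ is not computable.

After adding control states, we may assume that a step has the following form.
In a nonhalting state $u$, the machine adds $e_1(u),e_2(u)\in\{-1,0,1\}$ to its counters, which never become negative.
It then moves to a state $\operatorname{next}(u,\zeta_1,\zeta_2)$, where $\zeta_i\in\{0,+\}$ records whether counter $i$ is now zero or positive.
There is one initial state $u_0$ and one halting state.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Give the control states distinct rational codes $c_u\in[1,2]$.
Represent the state $u$ with counters $(n_1,n_2)$, at scale $\tau>0$, by
\begin{equation}\label{eq:code}
s=\tau\,\bigl(1+2^{-n_1},\ 1+2^{-n_2},\ c_u,\ 1\bigr).
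\end{equation}
Put $I=[1,2]$, $I'=[\frac14,\frac12]$, $I_0=\{\frac12\}$ and $I_+=[\frac14,\frac38]$.
The program has the following rules, where $u$ ranges over the nonhalting states and $\zeta_1,\zeta_2$ over $\{0,+\}$:
\[
\begin{array}{lll}
(1) & I\times I\times\{c_u\}: & s_1\leftarrow\frac14\bigl(s_4+2^{-e_1(u)}(s_1-s_4)\bigr),\\[3pt]
(2) & I'\times I\times\{c_u\}: & s_2\leftarrow\frac14\bigl(s_4+2^{-e_2(u)}(s_2-s_4)\bigr),\\[3pt]
(3) & I_{\zeta_1}\times I_{\zeta_2}\times\{c_u\}: & s_3\leftarrow\frac14\,c_{\operatorname{next}(u,\zeta_1,\zeta_2)}\,s_4,\\[3pt]
(4) & I'\times I'\times I': & s_4\leftarrow\frac14\,s_4,\\[3pt]
(5) & I\times I\times\{c_{\mathrm{halt}}\}: & s_1\leftarrow0.
\end{array}
\]
The boxes are pairwise disjoint.

Start at \eqref{eq:code} with $u$ nonhalting, and let $n_i'=n_i+e_i(u)$.
Rule (1) sets $s_1=\frac\tau4(1+2^{-n_1'})$.
Rule (2) is then enabled and sets $s_2=\frac\tau4(1+2^{-n_2'})$.
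For $i=1,2$, the ratio $s_i/s_4$ now lies in $I_0$ if $n_i'=0$, and in $I_+$ otherwise.
So rule (3) sets $s_3=\frac\tau4c_{u'}$, where $u'$ is the next state of the machine.
Rule (4) then sets $s_4=\frac\tau4$.
The result is \eqref{eq:code} for the next configuration, at scale $\tau/4$.
Each of these four rules replaces a coordinate that is at least $\tau$ by a value in $(0,\tau/2]$.
In the halting state, rule (5) applies and the run halts.

For $a\in\N$ put
\[
s^0=\tfrac1{32}\bigl(1+2^{-a},\ 2,\ c_{u_0},\ 1\bigr).
\]
Only the first bias depends on $a$.
We have shown that the run from $s^0$ is proper, and that it halts if and only if the machine halts from $(a,0)$.
By Propositions~\ref{prop:simulate} and~\ref{prop:allparams}, the same holds for the exact loop in both settings.
A halting computation of $T$ steps takes exactly $4T+4$ rounds.
A computable bound on this number in terms of $a$ would decide the halting problem.
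\end{proof}

\begin{remark}[Where the difficulty lies]
In setting (i), the solution of \eqref{eq:R} is always $s=0$, and the four anchors are a sample that yields it.
Only the behavior of the loop is undecidable.
By Theorem~\ref{thm:cuts}, the certificate-guided loop stops on all these networks within a number of rounds that does not depend on $a$.
\end{remark}

\section{Worked examples}\label{sec:examples}

\subsection{Example: a moving peak}

\begin{example}[One hidden layer, mobility $d$]\label{ex:peak}
Let $\cX=[-1,1]^d$.
Take one hidden layer of $d+1$ neurons, with all parameters trainable.
Let $\bar\theta$ be the network
\[
g(\bar\theta,x)=\sigma\Bigl(2d+\sum_{j}x^{(j)}\Bigr)-2\sum_j\sigma\bigl(x^{(j)}\bigr)-2d=-\|x\|_1\qquad(x\in\cX).
\]
Let $\theta^0$ be unsafe with $\eta:=|\theta^0-\bar\theta|$ sufficiently small, and let $J(\theta)=|\theta-\theta^0|^2$.
Then the exact loop never stops, and the loop with margin $\varepsilon$ takes $\Theta(\varepsilon^{-d/2})$ rounds.
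\end{example}

\begin{proof}
The only contact point of $\bar\theta$ is the origin, and it is simple with $|Z|=d$.
By Lemma~\ref{lem:track}, $\V$ equals a smooth function $G$ near $\bar\theta$.
Its derivative in the output bias is $1$, so $|\nabla G|\ge1$ and $\{G=0\}$ is a smooth hypersurface through $\bar\theta$.

Since $\bar\theta$ is safe, every minimizer of \eqref{eq:R} lies within $\eta$ of $\theta^0$.
It is therefore a nearest point to $\theta^0$ on this hypersurface.
For small $\eta$ this point $\theta^*$ is unique, by the tubular neighborhood theorem.
It satisfies $2(\theta^*-\theta^0)+\lambda\nabla G(\theta^*)=0$ with $0<\lambda\le2\eta$.
The Hessian $2I+\lambda\nabla^2G(\theta^*)$ is positive definite for small $\eta$.
By Lemma~\ref{lem:track}, $\theta^*$ has a single contact point, which is interior and simple.
So (A1), (A3) and (A4) hold, and Theorem~\ref{thm:rate} applies with $r=d$.
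\end{proof}

The admissible $\theta^0$ form an open set.
It is nonempty, since one can raise the output bias of $\bar\theta$ slightly.
The case $d=1$ proves Proposition~\ref{prop:opening}.

\subsection{Example: one certificate suffices}

\begin{example}[The same instance with certificates]
In Example~\ref{ex:peak}, the certificate-guided loop stops after one round, in every dimension.
\end{example}

\begin{proof}
Every iterate lies within $2\eta$ of $\bar\theta$, because $\bar\theta$ is always admissible.
For small $\eta$, on this ball the first neuron is active on all of $\cX$ and has a positive output weight, while the other output weights are negative.
The first stored pattern $\pi$ therefore equals $1$ at the first neuron.
The objective in Definition~\ref{def:lp} uses $l_1$ for that neuron and $u_1$ for the others.
At the optimal choice $u_1=\sigma(p_1^+)$ it equals $g(\theta,x)$.
So $\V_\pi=\V$ on the ball, and the next iterate is safe.
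\end{proof}

\subsection{Example: frozen features}

\begin{example}[A test set at any depth]
Fix the first $k$ layers, and suppose that for every $\theta$ the output is a quasiconvex function of $z_k$.
This covers a trainable last layer and a trainable single-neuron head.
Split $\cX$ into finitely many polytopes on which $z_k$ is affine in $x$.
A quasiconvex function attains its maximum on a polytope at a vertex.
So the vertices of these polytopes are a test set for all parameters, and Lemma~\ref{lem:suff} gives termination.
\end{example}

\section{Conclusion}\label{sec:concl}

Counterexample-guided repair of ReLU networks need not terminate on bounded input sets.
With a trainable output bias, a guarantee for all objectives exists exactly when bounded parameter sets have finite test sets.
For fully trainable networks this excludes every hidden layer of width two or more.
For a single instance, termination is undecidable, already on an interval.

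At a nondegenerate optimum, the cost of the loop is governed by the motion of the worst inputs.
If they can move in $r\ge1$ directions, a margin $\varepsilon$ gives termination after $\Theta(\varepsilon^{-r/2})$ rounds, and no choice of counterexamples does better.
One dual certificate per activation pattern follows this motion, and gives termination at an exact optimum.

Three limits remain.
Assumptions (A3) and (A4) hold on an open set of instances, but we do not claim that they are generic, and the exponent for flat contact sets is not determined here.
With every parameter trainable, undecidability is proved for the $\ell_1$ distance, and the Euclidean case is open.
Finally, our results concern loops that solve each removal problem exactly, and they do not cover retraining that is stopped early.

\end{document}
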